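# Static Triggers Approach the Optimal Event Rate for Safety on Compact Sets with a Strong Barrier Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrier-based trigger laws keep a system safe with a minimum interevent time, but can they be as economical as the best possible law? We answer this for nonlinear systems with bounded inputs, disturbances that enter affinely and lie in a compact convex set, and a compact safe set with the strong barrier property. Let $R^\star$ be the infimum of the worst-case long-run event rate over all causal laws that keep the interior of the set invariant. These laws may have unlimited memory, no robustness and no minimum interevent time. We prove that $R>R^\star$ if and only if some polynomial satisfies two pointwise inequalities with constant $R$. The polynomial defines a static threshold trigger with rate below $R$. This trigger has a minimum interevent time, tolerates small measurement errors, and does not enlarge the safe set. The controller may be given, or designed with the trigger. For undisturbed control-affine systems with a convex input set, we also show that sampling a smooth feedback comes arbitrarily close to the rate of the best open-loop schedules.

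## I. Introduction

Event-triggered control updates the actuators only when the control objective calls for it [1], [2]. When that objective is safety, two questions are basic. How few updates suffice, and what kind of trigger law attains that number? In this paper we answer both with a converse theorem for barrier functions.

Barrier functions certify forward invariance [3], and input-to-state safety (ISSf) describes how the guarantee degrades under input errors [4]. Taylor, Ong, Cortés and Ames [5] showed that a *strong* ISSf barrier property yields a safe trigger with a minimum interevent time (MIET). They proposed resource-optimal safe control as the larger goal. Several methods reduce the number of events, including dynamic triggers [6], learned deadlines [7], and finite abstractions combined with mean-cycle or mean-payoff computations [8]–[10]. Optimal triggers and fundamental limits are known for linear systems with quadratic criteria [11], [12]. Converse barrier theorems such as [13] characterize safety but do not count events.

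The difficulty is that an economical law need not be implementable. It may use the whole past, depend discontinuously on exact measurements, or fire in arbitrarily fast bursts. Even a law with a MIET can lose it under arbitrarily small perturbations [14]. One might therefore expect simplicity, robustness and a MIET each to cost events.

The main contribution of this paper is to show that, in the worst-case long-run rate, this cost is arbitrarily small. We assume a compact safe set with the strong barrier property, bounded inputs, and affine disturbances in a compact convex set. For any event budget, either a polynomial certifies a robust static trigger that meets the budget, or the disturbance can make every safe causal law use it up (Theorems 1 and 2). For undisturbed control-affine systems with convex inputs, the held input can also be taken from a smooth feedback (Theorem 3). To our knowledge, this is the first necessary and sufficient certificate for the event rate of nonlinear safety.

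Several ideas are borrowed. The threshold form of our trigger comes from optimal switching [15], [16]. The finite-state counterpart of Theorem 2 is positional determinacy of mean-payoff games [17], and its uncontrolled counterpart is the sharpness of auxiliary functions for time averages [18]. The proof uses a fixed point as in weak KAM theory [19], upper limits as in [20], and smoothing as in converse Lyapunov theory [21]. What is new is their use under a hard state constraint, with no regularity or robustness assumed of the competing law.

## II. Event-Triggered Control

Consider the system
$$\dot x=f(x,u,w),\qquad x\in\mathbb R^n,\quad u\in U,\quad w\in W. \tag{1}$$
Here $U\subset\mathbb R^m$ is compact, $W\subset\mathbb R^\ell$ is compact and convex, and $f$ is locally Lipschitz and affine in $w$. A *disturbance* is a measurable signal $w:[0,\infty)\to W$. The undisturbed setting of [5] is $W=\{0\}$.

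The input is updated at event times $t_i$ and held in between:
$$u(t)=u_i:=k(x(t_i),p_i),\qquad t\in[t_i,t_{i+1}). \tag{2}$$
The parameter $p_i$ lies in a compact subset $\mathcal P$ of a Euclidean space, and $k:\mathbb R^n\times\mathcal P\to U$ is locally Lipschitz. This covers the two usual design problems.

- In *emulation*, $\mathcal P$ is a single point. The controller $k(x)$ is given and only the times are designed. With $e(t)=x(t_i)-x(t)$, the held input is $k(x+e)$.
- In *co-design*, $\mathcal P=U$ and $k(x,p)=p$, so any input may be applied.

*Notation:* We write $a^+=\max\{a,0\}$ and $\|\cdot\|$ for the Euclidean norm. The number of events in $(0,t]$ is $N(t)$. The difference between the maximum and minimum of a function is denoted by $\operatorname{osc}$.

**Definition 1** (*Trigger Law*). A *trigger law* assigns to each initial state $x_0$ and disturbance $w$ a finite or infinite sequence $(t_i,p_i)$. The times satisfy $0=t_0<t_1<\cdots$ and have no finite accumulation point. The assignment is causal: for fixed $x_0$, disturbances that agree almost everywhere on $[0,t]$ produce the same pairs $(t_i,p_i)$ with $t_i\le t$.

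No continuity is required. The definition includes periodic, self-triggered and dynamic laws, as well as laws that observe the past disturbance.

## III. Safety and the Optimal Event Rate

In this section we state the barrier assumption and the quantity to be optimized. Let $h:\mathbb R^n\to\mathbb R$ be continuously differentiable and let $\bar b\ge0$. Define
$$\mathcal C=\{h\ge0\},\qquad \operatorname{Int}(\mathcal C)=\{h>0\},\qquad \mathcal D=\{h\ge-\bar b\}.$$
The safe set $\mathcal C$ is assumed nonempty. The set $\mathcal D$ is a region from which the state should return to $\mathcal C$, and $\mathcal D=\mathcal C$ is allowed. The worst-case derivative of $h$ is
$$\mu(x,u)=\min_{w\in W}\frac{\partial h}{\partial x}(x)f(x,u,w).$$

**Definition 2** (*Strong Barrier Property*). The function $h$ has the *strong barrier property* if $\mathcal D$ is compact and every $x\in\mathcal D$ with $h(x)\le0$ admits $p\in\mathcal P$ with $\mu(x,k(x,p))>0$.

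We assume this property throughout. The strong ISSf barrier property of [5] is
$$\frac{\partial h}{\partial x}(x)f(x,k(x+e),0)\ge-\alpha(h(x))+d-\iota(\|e\|), \tag{3}$$
with $d>0$ and increasing functions $\alpha,\iota$ that vanish at zero. Setting $e=0$ shows that (3) implies Definition 2 whenever $\mathcal D$ is compact. The controller can be saturated away from $\mathcal D$ to make its range bounded.

By compactness, we can fix $d_0>0$ with $\max_p\mu(x,k(x,p))>3d_0$ on $\mathcal D\cap\{h\le0\}$. There is then $\Delta>0$ such that holding a maximizing input for time $\Delta$ keeps $\mu>2d_0$ under every disturbance. We call this a *recovery step*. It increases $h$ monotonically by at least $2d_0\Delta$. Hence boundedly many recovery steps bring any point of $\mathcal D$ into $\operatorname{Int}(\mathcal C)$.

**Definition 3** (*Optimal Event Rate*). A trigger law is *safe* if every solution starting in $\operatorname{Int}(\mathcal C)$ stays there for all time. The *optimal event rate* is
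$$R^\star=\inf_{\text{safe laws}}\ \sup_{x_0\in\operatorname{Int}(\mathcal C),\,w}\ \limsup_{t\to\infty}\frac{N(t)}t. \tag{4}$$

This number is finite. For a large constant $a$ we have $\max_p\mu(x,k(x,p))+ah(x)>2d_0$ on $\mathcal C$, so fast periodic sampling of a maximizer enforces $\dot h\ge-ah$. Laws that may touch the boundary are treated in Corollary 2.

## IV. Towards Optimal Resource Usage: from Barriers to Budgets

A natural way to save events is to wait until the barrier inequality is about to fail. One fires when $\mu(x,u)+ah(x)=0$, with $a$ large, so that events occur only near the boundary. Postponing each event is known to be suboptimal in the long run [7], [9]. The following example shows that the loss is not bounded by any factor.

### A. Counterexample

Consider the co-design problem
$$\dot x=-2\sin(3\pi x/2)+u+w,\qquad |u|\le4,\quad |w|\le1, \tag{5}$$
with $h(x)=1-x^2$ and $\bar b=0$. The input $u=-4$ gives $\dot x\le-1$ everywhere, and $u=4$ gives $\dot x\ge1$. Thus $h$ has the strong barrier property.

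**Lemma 1** (Waiting for the Boundary Is Not Optimal). *For (5), $R^\star=0$. Every safe law whose events after $t_0$ occur only where $|x|\ge5/6$ has worst-case rate at least $1/2$.*

*Proof.* Apply $u=-4\operatorname{sign}(x_0)$ until $x=0$, and $u=0$ afterwards. The interval $[-1/3,1/3]$ is invariant under $u=0$, so one event suffices.

Now take a law of the second kind, start it at $x_0=5/6$, and suppose $x(t_i)\ge5/6$. If $u_i\ge-2$, then $w=1$ gives $\dot x\ge\sqrt2-1$ on $[5/6,1]$. If $u_i<-2$, then $w=-1$ gives $\dot x<-1$ everywhere. In both cases the boundary would be reached within time 2, so $t_{i+1}<t_i+2$. The case $x(t_i)\le-5/6$ is symmetric. ∎

The useful event in this example occurs at the maximum of $h$. We therefore need a second function, one that measures the future events to which the held input commits the system.

Such a function cannot simply be read off an optimal law, because optimal laws can be fragile. For $\dot x=x+u$ with $|u|\le2$ and the same $h$, the input $u=-x_0$ is safe with no further events. Any error in measuring $x_0$ makes it unsafe.

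## V. Rate-Optimal Event-Triggered Safety

In this section we introduce the certificate, derive a trigger law from it, and prove that it exists whenever it can.

A *budget* is a locally Lipschitz function $r(x,u,w)$ that is convex in $w$. It gives the number of events allowed per unit time. The main case is a constant $R$. The budget $R-L(x,u)$ also charges a running cost $L$, and $c_0+c_1\|w\|$ with $c_1\ge0$ asks for few events when the disturbance is small.

For a continuous function $V$ on $\mathcal D\times U$, define the *regret* of holding $u$ at $x$ by
$$\rho_V(x,u)=V(x,u)-\min_{p\in\mathcal P}V(x,k(x,p)). \tag{6}$$

**Definition 4** (*Rate Certificate*). A continuously differentiable $V:\mathbb R^n\times\mathbb R^m\to\mathbb R$ is a *rate certificate* for the budget $r$ if there are $a,d>0$ such that
$$\frac{\partial V}{\partial x}(x,u)f(x,u,w)<r(x,u,w), \tag{7a}$$
$$\mu(x,u)\ge-a\,h(x)^++d, \tag{7b}$$
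for all $w\in W$ and all $(x,u)\in\mathcal D\times U$ with $\rho_V(x,u)\le1$.

The associated *threshold law* is
$$p_i\in\arg\min_{p}V\big(x(t_i),k(x(t_i),p)\big),\qquad t_{i+1}=\min\{t>t_i:\rho_V(x(t),u_i)=1\}, \tag{8}$$
with ties broken by any fixed rule. In emulation the trigger reads
$$V(x,k(x+e))-V(x,k(x))=1.$$
Like the trigger of [5], it depends only on $x$ and $e$. Regret takes the place of the norm of the error.

**Theorem 1** (Threshold Trigger Law). *Let $V$ be a rate certificate for $r$. Let $F>0$ bound $\|f\|$ on $\mathcal D\times U\times W$, and let $\Lambda>0$ be a Lipschitz constant of $\rho_V$ in $x$. There are $\varepsilon\in(0,1/2)$ and $K$ with the following property. Suppose an execution of (1)–(2) starts in $\mathcal D$ and, while in $\mathcal D$, satisfies*
$$\rho_V(x(t_i),u_i)\le\varepsilon,\qquad \rho_V(x(t_{i+1}),u_i)\ge1-\varepsilon,\qquad \rho_V(x(t),u(t))\le1+\varepsilon. \tag{9}$$
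*Then:*

1. *The state stays in $\mathcal D$, reaches $\operatorname{Int}(\mathcal C)$ in finite time, and never leaves $\operatorname{Int}(\mathcal C)$ once inside.*
2. *The interevent times satisfy $t_{i+1}-t_i\ge(1-2\varepsilon)/(\Lambda F)$.*
3. *For all $0\le s\le t$,*
$$N(t)-N(s)\le K+\int_s^t\big(r(x,u,w)-\varepsilon\big). \tag{10}$$

The law (8) satisfies (9) with room to spare. By uniform continuity, (9) still holds if the state is measured with a small error, the test $\rho_V\ge1$ is made only on a fine time grid, and $p_i$ is restricted to a fine finite subset of $\mathcal P$. In co-design, finitely many input values therefore suffice.

*Proof.* By compactness, for small $\varepsilon$ we have
$$\frac{\partial V}{\partial x}f\le(1-2\varepsilon)(r-\varepsilon),\qquad \mu\ge-ah^++d/2$$
on the part of $\mathcal D\times U$ where $\rho_V\le1+\varepsilon$. The second inequality gives $\dot h\ge d/2$ where $h\le0$ and $\dot h\ge-ah$ where $h>0$. This proves item 1.

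Between consecutive events the regret rises by at least $1-2\varepsilon$, at speed at most $\Lambda F$. This proves item 2.

Each event lowers $V(x,u)$ by at least $1-2\varepsilon$. Adding these jumps to the integral of the first inequality gives (10), with $K=\operatorname{osc}_{\mathcal D\times U}V/(1-2\varepsilon)$. ∎

Our main result is that the absence of a certificate is an obstruction to every law.

**Theorem 2** (Converse Theorem for Event Rates). *Assume the setting of Section II and the strong barrier property. For every budget $r$, exactly one of the following holds.*

- **(A)** *There is a polynomial rate certificate for $r$.*
- **(B)** *There are $x_0\in\operatorname{Int}(\mathcal C)$ and $K$ such that, for every safe trigger law started at $x_0$, some disturbance yields*
$$N(t)\ge\int_0^t r(x,u,w)-K\qquad\text{for all }t\ge0. \tag{11}$$

Before the proof, we comment on the statement. To exclude (B), it is enough to have one safe law whose unspent budget $\int_0^tr-N(t)$ is unbounded above on every execution. No uniformity over executions is needed. The theorem turns such a law into a robust static one with the uniform bound (10). The barrier inequality of Definition 2 cannot be omitted, since (7b) implies it at any input of zero regret.

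The proof studies a discrete-time game in which the adversary may also displace the state and the held input, at a price of $M$ events per unit distance. This makes the value function Lipschitz. If the controller wins for some $M$, smoothing gives (A). Otherwise the displacements vanish as $M\to\infty$, which gives (B).

*Proof.* By (10), the two alternatives exclude each other. We show that one of them holds.

*Step 1: A regularized game.* For each integer $M\ge1$, choose a Lipschitz function $q_M:\mathcal D\times U\to[0,1]$ with
$$q_M=0\ \text{ where }\ \mu+Mh^+\ge2d_0,\qquad q_M=1\ \text{ where }\ \mu+Mh^+\le d_0.$$
This is possible because the two sets are compact and disjoint. For $\tau\in(0,1]$ and continuous $\varphi$ on $\mathcal D\times U$, define
$$\begin{aligned}\mathcal H\varphi(x,u)=q_M(x,u)+\max_{\substack{w\in W\\(y,v)\in\mathcal D\times U}}\Big\{&\varphi(y,v)-\tau r(x,u,w)\\&-M\|y-x-\tau f(x,u,w)\|-M\|v-u\|\Big\},\end{aligned} \tag{12}$$
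$$\mathcal T\varphi(x,u)=\min\Big\{\mathcal H\varphi(x,u),\ 1+\min_p\mathcal H\varphi(x,k(x,p))\Big\}.$$

The function $\mathcal T\varphi$ has a Lipschitz constant $\Lambda_M$ independent of $\varphi$ and $\tau$, because $(x,u)$ does not enter the argument of $\varphi$ in (12). The operator $\mathcal T$ is nonexpansive in the supremum norm and commutes with adding constants.

Fix $z_0\in\mathcal D\times U$. The $\Lambda_M$-Lipschitz functions vanishing at $z_0$ form a compact convex set, which $\varphi\mapsto\mathcal T\varphi-\mathcal T\varphi(z_0)$ maps continuously into itself. Schauder's theorem gives $\varphi=\varphi_{M,\tau}$ and a number $c=c_{M,\tau}$ with $\mathcal T\varphi=\varphi+c$. We add a constant so that $\max\varphi=0$.

The minima of $\mathcal T\varphi(x,k(x,p))$ and $\mathcal H\varphi(x,k(x,p))$ over $p$ coincide. It follows that
$$\rho_\varphi\le1,\qquad \varphi+c\le\mathcal H\varphi,\qquad \varphi+c=\mathcal H\varphi\ \text{ wherever }\rho_\varphi<1. \tag{13}$$

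*Step 2: A negative value gives (A).* Suppose there are $M$, $\gamma>0$ and $\tau_j\to0$ with $c_{M,\tau_j}\le-\gamma\tau_j$. After passing to a subsequence, $\varphi_j:=\varphi_{M,\tau_j}$ converges uniformly to a $\Lambda_M$-Lipschitz function $\varphi$. The regrets also converge uniformly.

Where $\rho_{\varphi_j}<1$, use the equality in (13) and take $(y,v)=(x,u)$ in (12). This gives $q_M\le\tau_j(\max|r|+MF)$, with $F$ as in Theorem 1. Hence $q_M=0$ where $\rho_\varphi<1$, and so
$$\mu+Mh^+>d_0\qquad\text{wherever }\rho_\varphi<1. \tag{14}$$

Extend $\varphi$ to $\mathbb R^n\times\mathbb R^m$ with the same Lipschitz constant. Let $\varphi^\sigma$ be its convolution in $x$ with a smooth probability density supported in the ball of radius $\sigma$. Suppose that the closed ball $B$ of radius $\sigma$ about $x$ lies in the interior of $\mathcal D$, and that $\rho_\varphi(\cdot,u)<1$ on $B$. For large $j$, all $z\in B$ and all $w\in W$, the choice of zero displacement in (12) gives
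$$\varphi_j(z+\tau_jf(z,u,w),u)-\varphi_j(z,u)\le\tau_j\big(r(z,u,w)-\gamma\big).$$
Replacing $f(z,u,w)$ and $r(z,u,w)$ by their values at $x$ adds at most $c_1\sigma\tau_j$ to the right side, where $c_1$ depends only on Lipschitz constants. We then average over $z$, divide by $\tau_j$, and let $j\to\infty$. The gradients of the mollified $\varphi_j$ converge uniformly near $x$, so
$$\frac{\partial\varphi^\sigma}{\partial x}(x,u)f(x,u,w)\le r(x,u,w)-\gamma+c_1\sigma. \tag{15}$$

We next extend this estimate to the boundary of $\mathcal D$. By Definition 2, $\partial h/\partial x\neq0$ on $\{h=-\bar b\}$. Choose a smooth vector field $\nu$ with $\frac{\partial h}{\partial x}\nu>0$ there. For small $s>0$, the map $S(x)=x+s\nu(x)$ sends $\mathcal D$ into its interior. Choose $\sigma\le s$ smaller than the distance from $S(\mathcal D)$ to the boundary of $\mathcal D$, and set
$$\psi(x,u)=\varphi^\sigma(S(x),u).$$
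Then $\psi-\varphi=O(s)$ uniformly on $\mathcal D\times U$.

Fix $\theta\in(0,1/2)$ with $2\theta\max|r|<\gamma/2$. For small $s$, the condition $\rho_\psi(x,u)\le1-\theta$ implies that $\rho_\varphi(\cdot,u)<1$ both at $x$ and on the $\sigma$-ball about $S(x)$. Thus (14) applies at $x$ and (15) applies at $S(x)$. Since $\|\partial\varphi^\sigma/\partial x\|\le\Lambda_M$ and $S$ is $O(s)$-close to the identity in $C^1$, for small $s$ we obtain
$$\frac{\partial\psi}{\partial x}f\le r-\frac{3\gamma}4\qquad\text{wherever }\rho_\psi\le1-\theta.$$

Both $\psi$ and $\partial\psi/\partial x$ are continuous in $(x,u)$. Mollifying in $u$ and applying the $C^1$ Weierstrass theorem gives a polynomial $\tilde\psi$ with
$$|\tilde\psi-\psi|\le\theta/2,\qquad F\,\|\partial\tilde\psi/\partial x-\partial\psi/\partial x\|\le\gamma/4$$
on $\mathcal D\times U$. Let $V=\tilde\psi/(1-2\theta)$. If $\rho_V\le1$, then $\rho_\psi\le1-\theta$. At such points (7b) holds with $a=M$ and $d=d_0$, and
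$$\frac{\partial V}{\partial x}f\le\frac{r-\gamma/2}{1-2\theta}<r.$$
This proves (A).

*Step 3: The limit of high prices.* If the hypothesis of Step 2 fails, then for each $M$ there is $\tau_M\le1/M$ with $c_{M,\tau_M}\ge-\tau_M/M$. Write $\varphi_M=\varphi_{M,\tau_M}$ and define
$$\varphi^*(x,u)=\limsup_{M\to\infty,\ (y,v)\to(x,u)}\varphi_M(y,v)\in[-\infty,0].$$
This function vanishes at any limit point of maximizers of the $\varphi_M$. From $\rho_{\varphi_M}\le1$ and the continuity of $k$,
$$\varphi^*(x,k(x,p))\ge\varphi^*(x,u)-1\qquad\text{for all }x,u,p. \tag{16}$$

Let
$$G=\{(x,u)\in\mathcal D\times U:\ h(x)>0\ \text{ or }\ \mu(x,u)>2d_0\}.$$
This is the increasing union of the relatively open sets $\{\mu+Mh^+>2d_0\}$. Therefore $q_M$ vanishes on any given compact subset of $G$ once $M$ is large.

*Claim.* Let $(x,u)\in G$ and $\varphi^*(x,u)>-\infty$. There is a disturbance $w$ such that the solution $\xi$ from $x$ under the constant input $u$ satisfies
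$$\varphi^*(\xi(t),u)\ge\varphi^*(x,u)+\int_0^tr(\xi,u,w) \tag{17}$$
for every $t$ with $\xi([0,t])\times\{u\}\subset G$.

To prove the claim, take a subsequence of $M$ and points $(x^0,u^0)$, depending on $M$, that converge to $(x,u)$ and satisfy $\varphi_M(x^0,u^0)\to\varphi^*(x,u)$. Given $(x^j,u^j)$, let $w^j$ and $(x^{j+1},u^{j+1})$ attain the maximum in (12) for $\varphi_M$. Denote the displacement by
$$\eta^j=\|x^{j+1}-x^j-\tau_Mf(x^j,u^j,w^j)\|+\|u^{j+1}-u^j\|.$$
Let $w_M$ equal $w^j$ on $[j\tau_M,(j+1)\tau_M)$. Along a further subsequence, $w_M$ converges weak-$*$ in $L^\infty(0,\infty)$ to some $w$. This limit is a disturbance because $W$ is compact and convex. Let $\xi$ be the corresponding solution.

Fix $t$ as in the claim. Let $Q\subset G$ be a compact neighborhood of $\xi([0,t])\times\{u\}$ relative to $\mathcal D\times U$. Let $J$ be the smaller of $\lfloor t/\tau_M\rfloor$ and the first index with $(x^j,u^j)\notin Q$. For large $M$ we have $q_M(x^j,u^j)=0$ for all $j<J$. Summing the middle inequality of (13) gives
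$$0\ge\varphi_M(x^J,u^J)\ge\varphi_M(x^0,u^0)+\sum_{j<J}\Big(\tau_Mr(x^j,u^j,w^j)+M\eta^j\Big)-\frac tM. \tag{18}$$
Hence $\sum_{j<J}\eta^j=O(1/M)$. In particular, $u^j\to u$ uniformly for $j\le J$.

Since $f$ is affine in $w$, the integral $\int_0^{t'}[f(\xi,u,w_M)-f(\xi,u,w)]$ tends to zero uniformly for $t'\in[0,t]$. With $L_f$ a Lipschitz constant of $f$, it follows that
$$\|x^j-\xi(j\tau_M)\|\le o(1)+L_f\tau_M\sum_{i<j}\|x^i-\xi(i\tau_M)\|,\qquad j\le J.$$
By Gronwall's inequality, the left side tends to zero uniformly. Thus $(x^J,u^J)\in Q$ for large $M$, which forces $J=\lfloor t/\tau_M\rfloor$. So $(x^J,u^J)\to(\xi(t),u)$.

Convexity of $r$ in $w$ gives $\liminf\int_0^tr(\xi,u,w_M)\ge\int_0^tr(\xi,u,w)$. Dropping the terms $M\eta^j$ in (18) and passing to the limit proves (17).

*Step 4: A disturbance against every law.* We first find a point of $\operatorname{Int}(\mathcal C)\times U$ where $\varphi^*$ is finite. Start from a zero of $\varphi^*$. If $h\le0$ there, perform a recovery step under the disturbance given by the claim. The state–input pair stays in $G$ during the step, so $\varphi^*$ remains finite by (16) and (17). After finitely many steps we reach $(x_0,\bar u)$ with $h(x_0)>0$ and $\varphi^*(x_0,\bar u)>-\infty$. Set $K=1-\varphi^*(x_0,\bar u)$.

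Now fix a safe law and start it at $x_0$. By (16), $\varphi^*(x_0,u_0)\ge-K$. At each event $t_i$, continue the disturbance with the signal that the claim provides for $(x(t_i),u_i)$, until the next event occurs. By causality, this does not change the events up to $t_i$. By safety, the pair stays in $G$ up to and including $t_{i+1}$.

The event times cannot accumulate. Otherwise any extension of the constructed signal would violate Definition 1. We thus obtain a disturbance on $[0,\infty)$, along which (16) and (17) give
$$0\ge\varphi^*(x(t),u(t))\ge-K+\int_0^tr(x,u,w)-N(t).$$
This is (B). ∎

For constant budgets, the theorem characterizes the optimal rate.

**Corollary 1** (Optimal Event Rate). *Under the assumptions of Theorem 2, a rate certificate for the constant $R$ exists if and only if $R>R^\star$, and it can then be chosen polynomial. Hence $R^\star$ is the infimum of the worst-case rates of the threshold laws (8). Moreover, (B) holds with $r\equiv R^\star$.*

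*Proof.* A certificate gives $R^\star\le R-\varepsilon$ by Theorem 1. If there is no polynomial certificate, (B) gives $R^\star\ge R$. In particular no certificate exists for $R=R^\star$, so (B) holds there. ∎

Thus no dynamic trigger has a smaller worst-case long-run rate than the infimum over static ones.

The corollary also gives a complete, though expensive, synthesis procedure. Suppose the data are semialgebraic over $\mathbb Q$ and $R$ is rational. The existence of a certificate of a given degree is then a first-order sentence over the reals, which is decidable [22]. A search through increasing degrees terminates exactly when $R>R^\star$.

We next compare with laws that may touch the boundary. Following [5], let $\mathcal C_b=\{h+b\ge0\}$ for $b\in[0,\bar b]$. The function $h+b$ has the strong barrier property with the same $\mathcal D$. Let $R^\star(b)$ be its optimal rate. Define $\bar R(b)$ in the same way, but with the closed set $\mathcal C_b$ as both the set of initial states and the constraint.

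**Corollary 2** (Closed Safe Sets). *Under the assumptions of Theorem 2, for $0\le b<b'\le\bar b$,*
$$R^\star(b')\le\bar R(b)\le R^\star(b).$$
*For all but countably many $b\in[0,\bar b)$, threshold laws keep $\mathcal C_b$ invariant at rates arbitrarily close to $\bar R(b)$.*

*Proof.* From $\operatorname{Int}(\mathcal C_{b'})$, boundedly many recovery steps reach $\mathcal C_b$ without lowering $h$. Any law for $\mathcal C_b$ can then take over. Likewise, one recovery step takes a boundary point of $\mathcal C_b$ into its interior. This proves both inequalities. The function $R^\star(\cdot)$ is therefore monotone, and it equals $\bar R$ wherever it is right-continuous. Corollary 1 and Theorem 1 complete the proof. ∎

## VI. Optimality of Smooth Feedback

In co-design, the minimizer in (8) is generally discontinuous in the state. The architecture of [1], [5] instead samples a Lipschitz feedback that already works in continuous time. In this section we show that, for undisturbed control-affine systems, this restriction does not raise the infimal rate.

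**Theorem 3** (Emulation Matches Co-Design). *Let $W=\{0\}$, $f=f_0(x)+g(x)u$, and $U$ be compact and convex. Assume the strong barrier property for co-design, and let $R^\star$ be the co-design rate. For every $R>R^\star$ there are a smooth feedback $k:\mathbb R^n\to U$ and a polynomial $V$ such that $V$ is a rate certificate for $R$ in the emulation of $k$.*

Without disturbances, a trigger law is just an open-loop schedule for each initial state. So $R^\star$ here is the rate of the best schedules, computed with exact knowledge, from the worst initial state.

The proof places the discontinuities of the minimizer on small spheres and smooths them. Only a very slow trajectory can follow such a sphere, so events can nearly always be timed to miss the smoothed region.

*Proof.* Fix $R_1\in(R^\star,R)$ and a co-design certificate $V_1$ for $R_1$, with regret $\rho$ and constants $a,d,\Lambda$. Let $Y(x)=\min_uV_1(x,u)$ and $\Omega=\operatorname{osc}_{\mathcal D}Y$. Choose $\varepsilon\in(0,1/3)$ and $T$ with
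$$R_1+2(1+\Omega)/T<(1-3\varepsilon)R. \tag{19}$$
Choose $s>0$ so that $\Lambda s\le\varepsilon$ and, for each fixed $u$, the values of $\mu+ah^+$ at points of $\mathcal D$ within distance $s$ differ by at most $d$. Finally, with $L_f$ a Lipschitz constant of $f$, choose $\eta>0$ such that
$$2\Lambda\eta\le\varepsilon,\qquad L_f\eta<se^{-L_fT}/T.$$
Cover $\mathcal D$ by finitely many open balls $B_j$ of radius $\eta$ with centers $z_j\in\mathcal D$. Let $\Sigma$ be the union of their boundary spheres.

*Trajectories leave $\Sigma$.* Call a constant-input solution $\xi$ in $\mathcal D$ a *fast arc* if it lasts at most $T$ and its endpoints are at distance $s$. Since $\|\ddot\xi\|\le L_f\|\dot\xi\|$ almost everywhere, its speed is everywhere at least $se^{-L_fT}/T$.

If a fast arc lay in $\Sigma$, some subarc would lie in a single sphere. Differentiating $\|\xi-z_j\|^2=\eta^2$ twice would give
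$$\|\dot\xi\|^2=-(\xi-z_j)^\top\ddot\xi\le\eta L_f\|\dot\xi\|,$$
contrary to the choice of $\eta$. The fast arcs form a compact family, parametrized by initial state, input and duration. Hence there is $\theta>0$ such that each of them contains a point at distance at least $\theta$ from $\Sigma$. Decrease $\theta$ so that $\theta\le\eta$ and the balls cover the $\theta$-neighborhood of $\mathcal D$. Call $x\in\mathcal D$ *clear* if $\operatorname{dist}(x,\Sigma)\ge\theta$.

*The feedback.* Let $v_j$ minimize $V_1(z_j,\cdot)$. Set $\hat k(x)=v_j$ for the first $j$ with $x\in B_j$, and $\hat k=v_1$ outside the balls. Let $k$ be the convolution of $\hat k$ with a smooth probability density supported in the open $\theta$-ball.

For $x\in\mathcal D$, the value $k(x)$ is a convex combination of inputs $v_j$ with $\|x-z_j\|\le2\eta$. Each has $\rho(x,v_j)\le\varepsilon$ and so satisfies (7b). Because $\mu$ is affine in $u$,
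$$\mu(x,k(x))+ah(x)^+\ge d\qquad\text{on }\mathcal D. \tag{20}$$
Thus the emulation of $k$ has the strong barrier property. At a clear point, $k=\hat k$, and so $\rho(x,k(x))\le\varepsilon$.

*A law for $k$.* A *search* holds the current input until the state is clear or is at distance $s$ from where the search began, and then fires. After an event at a clear point, hold the input until $\rho=1-\varepsilon$ and then begin a search. After any other event, begin a search immediately. If either phase never ends, there are no more events.

After a clear event, $\rho\le1$ until the next event. After any other event, the state stays within distance $s$ of the sampled point, where (20) holds. In both cases $\dot h\ge-ah$, so the state remains in $\operatorname{Int}(\mathcal C)$.

Suppose $x(t_i)$ and $x(t_{i+1})$ are both clear. On this interval the regret rises from at most $\varepsilon$ to at least $1-2\varepsilon$, and (7a) gives
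$$1-3\varepsilon\le R_1(t_{i+1}-t_i)+Y(x(t_i))-Y(x(t_{i+1})).$$
On any other interval, the same inequality holds with $1+\Omega$ added to the right side.

An event after $t_0$ at a point that is not clear ends a search longer than $T$, because every fast arc contains a clear point. At most $2t/T+1$ of the intervals completed by time $t$ are therefore of the second kind. Summing gives
$$(1-3\varepsilon)N(t)\le R_1t+\Omega+(2t/T+1)(1+\Omega).$$
So events do not accumulate, and by (19) the optimal rate for the emulation of $k$ is below $R$. Corollary 1, applied to this emulation problem, provides $V$. ∎

## VII. Conclusions

We have characterized the event rate that safety requires on compact sets with the strong barrier property, for bounded inputs and affine disturbances in a compact convex set. Every rate above the optimum over all causal laws has a polynomial certificate. The certificate yields a robust static trigger with a MIET, with no enlargement of the safe set. For undisturbed control-affine systems with convex inputs, a smooth feedback suffices.

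The comparison is worst-case and long-run, for one budget at a time. It gives no bound on the degree of the certificate, and the guaranteed MIET and noise tolerance may shrink as the rate approaches $R^\star$. Open problems include quantifying these trade-offs, meeting several budgets at once, and deciding whether Theorem 3 holds with disturbances.

## References

[1] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Trans. Autom. Control*, 52(9), 2007.

[2] W. P. M. H. Heemels, K. H. Johansson, and P. Tabuada, "An introduction to event-triggered and self-triggered control," *IEEE CDC*, 2012.

[3] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, 62(8), 2017.

[4] S. Kolathaya and A. D. Ames, "Input-to-state safety with control barrier functions," *IEEE Control Syst. Lett.*, 3(1), 2019.

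[5] A. J. Taylor, P. Ong, J. Cortés, and A. D. Ames, "Safety-critical event triggered control via input-to-state safe barrier functions," arXiv:2003.06963, 2020.

[6] A. Girard, "Dynamic triggering mechanisms for event-triggered control," *IEEE Trans. Autom. Control*, 60(7), 2015.

[7] P. Ong, M. Mazo Jr., and A. D. Ames, "Hierarchical event-triggered systems: Safe learning of quasi-optimal deadline policies," *IEEE CDC*, 2024.

[8] G. de A. Gleizer and M. Mazo Jr., "Computing the sampling performance of event-triggered control," arXiv:2103.00919, 2021.

[9] G. de A. Gleizer, K. Madnani, and M. Mazo Jr., "Self-triggered control for near-maximal average inter-sample time," *IEEE CDC*, 2021.

[10] S. Pruekprasert, C. Eberhart, and J. Dubut, "Symbolic self-triggered control of continuous-time non-deterministic systems without stability assumptions for 2-LTL specifications," *ICARCV*, 2020.

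[11] M. Thelander Andrén, B. Bernhardsson, A. Cervin, and K. Soltesz, "On event-based sampling for LQG-optimal control," arXiv:1703.10489, 2017.

[12] D. J. Antunes and J. P. Hespanha, "Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate," arXiv:2310.17033, 2023.

[13] P. Mestres and J. Cortés, "Converse theorems for certificates of safety and stability," arXiv:2406.14823, 2024.

[14] D. P. Borgers and W. P. M. H. Heemels, "Event-separation properties of event-triggered control systems," *IEEE Trans. Autom. Control*, 59(10), 2014.

[15] I. Capuzzo Dolcetta and L. C. Evans, "Optimal switching for ordinary differential equations," *SIAM J. Control Optim.*, 22(1), 1984.

[16] J. A. Ball, J. Chudoung, and M. V. Day, "Robust optimal switching control for nonlinear systems," *SIAM J. Control Optim.*, 41(3), 2002.

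[17] A. Ehrenfeucht and J. Mycielski, "Positional strategies for mean payoff games," *Int. J. Game Theory*, 8, 1979.

[18] I. Tobasco, D. Goluskin, and C. R. Doering, "Optimal bounds and extremal trajectories for time averages in nonlinear dynamical systems," *Phys. Lett. A*, 382, 2018.

[19] A. Fathi, "Théorème KAM faible et théorie de Mather sur les systèmes lagrangiens," *C. R. Acad. Sci. Paris Sér. I*, 324, 1997.

[20] G. Barles and B. Perthame, "Discontinuous solutions of deterministic optimal stopping time problems," *RAIRO Modél. Math. Anal. Numér.*, 21, 1987.

[21] Y. Lin, E. D. Sontag, and Y. Wang, "A smooth converse Lyapunov theorem for robust stability," *SIAM J. Control Optim.*, 34(1), 1996.

[22] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, University of California Press, 1951.
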